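# The Exact Price of Conservatism in Linear Bandits with Hidden Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conservative bandit model of Lin et al., the learner sees a distribution over contexts but not the context itself. With probability $1-\delta$, its cumulative reward at the realized contexts must always be at least $1-\alpha$ times that of a baseline, which earns at least $r_\ell$ per round. We determine the smallest possible horizon-independent term in the expected regret, including its constant. For Gaussian noise, fixed dimension and $\alpha\to0$, this term is
$$(1+o(1))\,(1-\delta)\,\frac{v}{4\alpha r_\ell}\,\log\frac1\alpha\,\log\frac{\log(1/\alpha)}{\delta}.$$
If the reward parameter is unknown, $v$ is the noise variance $\sigma^2$. If the parameter is known, observed contexts make the term vanish, but hidden contexts do not. In that case $v$ is the largest Bayes risk for estimating a normal mean in $[0,1]$ under a prior with mean $r_\ell$, and $v=\sigma^2(1-O(\sigma^2))$. Thus, at low noise and with hidden contexts, exact knowledge of the reward model removes almost none of the price of safety.

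## I. Introduction

A conservative learner must improve on an existing policy without ever falling far behind it. Lin et al. [1] studied this requirement when only a forecast of the context is available. They state a regret bound with three parts: the usual $\sqrt T\log T$ term, a constant attributed to the constraint, and a constant attributed to the hidden contexts. When the baseline gap ranges over $[0,1]$, as it does there, these constants have orders $\alpha^{-2}$ and $\alpha^{-1/2}$, up to logarithms. We ask how small the horizon-independent part can be, and how much of it is due to hidden contexts.

The farming application of [1] shows why the second question is delicate. Suppose an adviser knows exactly how each crop responds to the weather. A crop with a slightly higher expected yield can still lose to the farmer's usual crop for several seasons. The adviser must therefore pass up known improvements until a reserve has accumulated. Yield measurements are noisy, so the size of that reserve is also uncertain. Neither difficulty involves learning the model.

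The contributions are as follows.

- We prove that, even with a known reward parameter, hidden contexts force regret of order $\alpha^{-1}\log(1/\alpha)\log\log(1/\alpha)$ at fixed $\delta$. This is polynomially larger than the term attributed to them in [1].
- We match this lower bound with the exact constant, which is one quarter of a least favorable Bayes risk for a bounded normal mean.
- We also find the exact constant for an unknown parameter, the problem posed in [1]. It is independent of the dimension $d\ge2$ and is the same for observed and hidden contexts.

The resulting values of $v$ are below, with $\rho$ defined in (2).

| | Contexts observed | Contexts hidden |
|---|---|---|
| Parameter known | $0$ | $\rho(r_\ell)$ |
| Parameter unknown | $\sigma^2$ | $\sigma^2$ |

Section II formulates the problem and Section III discusses earlier work. Section IV gives the algorithms. Section V proves the upper and lower bounds and combines them in Theorem 3. Section VI concludes.

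## II. Notations and Problem Formulation

Let $\mathcal X$ be a finite action set of any size and $\mathcal C$ a context set. Known features $\phi_{x,c}\in\mathbb R^d$ determine the rewards $r(x,c)=\langle\theta^\star,\phi_{x,c}\rangle$.

In round $t$, an adversary chooses a distribution $\mu_t$ on $\mathcal C$ and a baseline action $b_t$. As in [2], it may react to the learner's earlier actions. A context $c_t\sim\mu_t$ is then drawn. The learner sees $\mu_t$, $b_t$ and, as in [1], the baseline reward $r_t=r(b_t,c_t)$. It chooses $x_t$, possibly at random, and observes $y_t=r(x_t,c_t)+\eta_t$. Observed contexts are the special case in which every $\mu_t$ is a point mass.

**Assumption 1.** Each $\eta_t$ is $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and is independent of everything drawn before it.

**Assumption 2.** Almost surely, for all $t$ and $x$, we have $\|\theta^\star\|_2\le A$, $\|\phi_{x,c_t}\|_2\le D$, $r(x,c_t)\in[0,1]$ and $r_t\ge r_\ell$.

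An *instance* consists of $\mathcal X,\mathcal C,\phi,\theta^\star$ and the adversary's rule. With $x_t^\star\in\arg\max_x\mathbb E_{c\sim\mu_t}r(x,c)$, define the regret and the surplus by
$$\mathcal R_T=\sum_{t\le T}\big(r(x_t^\star,c_t)-r(x_t,c_t)\big),\qquad S_t=\sum_{i\le t}\big(r(x_i,c_i)-(1-\alpha)r_i\big).$$
The performance constraint of [1] is $S_t\ge0$ for all $t$. A learner is *safe* if this holds with probability at least $1-\delta$ on every instance. For fixed $K\ge0$, the best horizon-independent term is
$$\mathcal P_K(\alpha,\delta)=\inf_{\text{safe learners}}\ \sup_{\text{instances},\,T\ge1}\Big(\mathbb E\mathcal R_T-K\sqrt T\log(eT)\Big).\tag{1}$$

We fix $d\ge2$, $A,D\ge2$, $\sigma>0$ and $r_\ell\in(0,1)$. The learner knows these quantities, and implied constants may depend on them. Write
$$\varepsilon=\alpha r_\ell,\qquad N=\log(1/\alpha),\qquad L=\log(N/\delta).$$
All limits are as $\alpha\to0$, uniformly over $\delta\in(0,1/2]$. In particular, $N$ and $L$ both tend to infinity.

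For $\eta\sim\mathcal N(0,\sigma^2)$ independent of $U$, let $\operatorname{mmse}(U)=\mathbb E\operatorname{Var}(U\mid U+\eta)$, and set
$$\rho(m)=\sup\{\operatorname{mmse}(U):\ 0\le U\le1,\ \mathbb EU=m\}.\tag{2}$$

**Proposition 1.** The ratio $\rho(m)/m$ is nonincreasing on $(0,1]$. For $m\in(0,1)$ and $h=\min\{m,1-m\}$,
$$\frac{\sigma^2}{1+\pi^2\sigma^2/h^2}\le\rho(m)\le\frac{\sigma^2m(1-m)}{\sigma^2+m(1-m)}.$$

*Proof.* The mmse is an infimum of linear functionals of the law of $U$, so it is concave in that law. Mixing with a point mass at zero gives $\rho(m')\ge(m'/m)\rho(m)$ for $m'\le m$.

The upper bound follows from the best affine estimator and $\operatorname{Var}U\le m(1-m)$. For the lower bound, use Bickel's prior [18], with density $h^{-1}\cos^2(\pi(u-m)/(2h))$ on $[m-h,m+h]$. Its Fisher information is $J=\pi^2/h^2$, and the van Trees inequality [19] gives $\operatorname{mmse}\ge1/(\sigma^{-2}+J)$. ∎

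## III. Related Work

Bandits with context distributions were introduced in [2], and conservative bandits in [3]. For conservative linear bandits with changing contexts and no positive lower bound on the baseline gap, [4] and [5] obtain additive terms of order $\alpha^{-2}$, up to logarithms. The same dependence appears in [1] and in the regression-based bound of [7]. The lower bounds of [3] and [6] use a fixed action set and have order $1/\alpha$ at fixed dimension. They come from the need to explore, so they give nothing when $\theta^\star$ is known. The recent certificates of [8] concern conditional means with observed features.

A second line of work constrains realized outcomes. In [9] and in survival bandits [11], the learner observes the quantity that must stay positive. It is noted in [10] that even an optimal policy can violate a constraint on realized rewards. In our setting the constrained quantity is both random and unobserved. The test in Algorithm 1 of [1] evaluates the learner's actions through expected features, so it does not directly control $S_t$. We use no result of [1].

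Several tools below are borrowed. Certifying safety through a martingale of observed rewards comes from [5], and our confidence boundary uses stitching [12]. The potential argument is a form of drift-plus-penalty analysis [13]. Exploration uses inverse gap weighting [14] with a reweighted optimal design [15]; inverse gap weighting was applied to conservative bandits in [7]. In the lower bounds, adding error probabilities across scales goes back to iterated-logarithm bounds for sequential tests [16], and a multiscale unknown parameter appears in [17].

## IV. Solution Approach: A Ledger with a Moving Threshold

In each round the learner either follows the baseline or makes a *trial* of an action of its choice. It keeps a lower confidence bound on its surplus, which we call the ledger. The lower the ledger, the larger the advantage it demands from a trial.

The following calculation motivates the constant $1/4$. Suppose a trial has advantage $\Delta$ and widens the confidence margin by $w>\Delta$. Restoring the ledger takes $(w-\Delta)/\varepsilon$ baseline rounds, each of which forgoes $\Delta$. The product is at most $w^2/(4\varepsilon)$.

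**Construction of the ledger.** Put $\gamma=\min\{N,L\}^{-1/2}$ and $\lambda_*=\varepsilon/(2+2\sigma^2)$. For small $\alpha$ we have $\lambda_*\le\gamma\le1/7$. Let $\lambda_j=\gamma(1+\gamma)^{-j}$ for $0\le j<n$, where $n=O(N/\gamma)$ is the least integer with $\lambda_{n-1}\le\lambda_*$. Set
$$L'=\log(nL/\delta)\le(1+O(\gamma))L,\qquad W_0=2L'/\gamma^2,\qquad W_*=2L'/\lambda_*^2.$$
Let $f(W)=(1+\gamma)\sqrt{2L'W}$ on $[W_0,W_*]$, and continue $f$ along its tangent beyond $W_*$. Then $f$ is concave, $f'\le\gamma$ everywhere, and $f'\le\lambda_*$ on $[W_*,\infty)$.

Each round produces a credit $\hat y_t$ and a variance charge $u_t$. In baseline rounds, $\hat y_t=r_t$ and $u_t=0$. Define $W_t=W_{t-1}+u_t$ and the ledger
$$Z_t=\sum_{i\le t}\big(\hat y_i-(1-\alpha)r_i\big)-f(W_t)-1.$$

**Construction of the threshold.** Let $C=\gamma^{-1}\mathbb E[\Xi^2e^{\Xi}]$, where $\Xi=2+\sigma^2+|\eta_1|$. Define $g(z)=2$ for $z\le0$, and
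$$\frac{g(z)}{g(z)+\varepsilon}=\frac{2}{2+\varepsilon}\,e^{-\varepsilon z/C}\qquad(z>0).$$
Thus $g'=-g(g+\varepsilon)/C$ on $(0,\infty)$. Write $g_t=g(Z_{t-1})$.

**Algorithm 1** (known parameter, $v=\rho(r_\ell)$). In round $t$:

1. Condition $\mu_t$ on $r(b_t,c)=r_t$. Let $x_t'$ have the largest mean reward under this law, and write that mean as $r_t+\Delta_t$.
2. If $\Delta_t<g_tr_t/r_\ell$, follow the baseline.
3. Otherwise make a trial of $x'_t$. Let $\hat y_t$ be the posterior mean of $r(x'_t,c_t)$ given $r_t$ and $y_t$, and set $u_t=v(r_t+\Delta_t)/r_\ell$.

The second algorithm uses the following fact.

**Proposition 2** (Kiefer and Wolfowitz [20]). For any finite family $(\psi_x)$ in $\mathbb R^d$, there is a probability vector $\pi$ such that $\langle w,\psi_x\rangle^2\le d\sum_y\pi(y)\langle w,\psi_y\rangle^2$ for all $x$ and all $w\in\mathbb R^d$.

**Algorithm 2** (unknown parameter, $v=\sigma^2$). In round $t$, follow the baseline if $Z_{t-1}\le0$. Otherwise:

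1. Set $z_{t,x}=\mathbb E_{c\sim\mu_t}[\phi_{x,c}-\phi_{b_t,c}]$. Let $\hat\theta$ be the ridge estimate, with regularizer $4D^2$, from the pairs $(z_{i,x_i},y_i-r_i)$ of earlier trials. Put $\hat\Delta(x)=\langle\hat\theta,z_{t,x}\rangle$.
2. Set $\tau=(1-4\gamma)g_t$, $s=\gamma g_t+d/\sqrt t$ and $\kappa=1+g_t/\varepsilon$. Put
$$M=\max\{\tau+s,\ \max_x\hat\Delta(x)\},\qquad \Gamma(x)=M-\hat\Delta(x),\qquad \omega(x)=\frac{s}{s+\Gamma(x)}.$$
3. Take $\pi$ from Proposition 2 for the vectors $\sqrt{\omega(x)}\,z_{t,x}$. Make a trial of $x$ with probability $\pi(x)\omega(x)/\kappa$.
4. With the remaining probability, make a trial of a maximizer of $\hat\Delta$ if $M>\tau+s$, and follow the baseline if $M=\tau+s$.
5. After any trial, set $\hat y_t=y_t$ and $u_t=\sigma^2$.

Algorithm 2 does not use the current $r_t$ in its decision. Hence $c_t$ still has law $\mu_t$ given that decision.

**Proposition 3.** Under either algorithm, $S_t\ge0$ for all $t$ with probability at least $1-\delta/L$.

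*Proof.* Let $\xi_t=\hat y_t-r(x_t,c_t)$. Given the past, $\mu_t$, $b_t$, $r_t$ and the decision, we claim that
$$\mathbb Ee^{\lambda\xi_t}\le e^{(1+\gamma)\lambda^2u_t/2}\qquad(0\le\lambda\le\gamma).$$
This is immediate for baseline rounds and for Algorithm 2. In a trial of Algorithm 1, $\xi_t$ is centered and $|\xi_t|\le1$. Its variance is at most $\rho(r_t+\Delta_t)\le u_t$, by Proposition 1. Hence $\log\mathbb Ee^{\lambda\xi_t}\le u_t(e^\lambda-1-\lambda)\le u_t(1+\lambda)\lambda^2/2$.

By Ville's inequality and a union bound, with probability at least $1-ne^{-L'}=1-\delta/L$,
$$\sum_{i\le t}\xi_i\le \frac{L'}{\lambda_j}+\frac{(1+\gamma)\lambda_jW_t}{2}\qquad\text{for all }t,j.$$
If $W_t\le W_*$, choose the largest $\lambda_j\le\sqrt{2L'/W_t}$. It is within a factor $1+\gamma$ of this value, so the right side is at most $f(W_t)$. If $W_t>W_*$, use the line chosen for $W_*$, whose slope is at most $f'(W_*)$.

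Thus $S_t\ge Z_t+1$ for all $t$. A trial occurs only when $Z_{t-1}>0$ and lowers the surplus by at most one. A baseline round raises it. ∎

## V. Regret Analysis

### A. Upper bounds

Define $\Phi(z)=\int_z^\infty g(u)\,du\ge0$, and put
$$\Psi_t=\Phi(Z_t)-\Phi(Z_{t-1}),\qquad h_t=f'(W_{t-1}),\qquad \chi_t=\frac{vh_t^2u_t}{4(1-5\gamma)}\mathbf 1\{W_{t-1}<W_*\}.$$

**Lemma 1.** The following hold for both algorithms.

(a) In a baseline round, $\Psi_t\le-(1-\gamma)\alpha r_tg_t$.

(b) Conditionally on any information that includes the past and is independent of $\eta_t$,
$$\mathbb E\Psi_t\le-g_t\,\mathbb E[Z_t-Z_{t-1}]+\tfrac\gamma2g_t(g_t+\varepsilon).$$

(c) In a trial, $g_th_tv\le(1-5\gamma)g_t^2+g_t\varepsilon/2+(v/u_t)\chi_t$.

(d) On every path, $\Phi(Z_0)+\sum_t\chi_t\le(1+O(\gamma))\,vNL/4$.

*Proof.* Part (a) follows from $|(\log g)'|\le3/C\le\gamma$ and $\alpha r_t\le1$.

For (b), let $H=g(g+\varepsilon)$. Almost everywhere, $\Phi''\le H/C$ and $|(\log H)'|\le5/C\le1$. Taylor's formula gives
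$$\Phi(z+x)\le\Phi(z)-g(z)x+\frac{H(z)}{2C}x^2e^{|x|}.$$
Proposition 1 gives $\rho(r_\ell)\le r_\ell$, so $u_t\le1+\sigma^2$ for both algorithms. Therefore $|Z_t-Z_{t-1}|\le2+\sigma^2+|\eta_t|$, and (b) follows from the choice of $C$.

If $W_{t-1}<W_*$, part (c) is the arithmetic-geometric mean inequality. Otherwise $h_tv\le\lambda_*v\le\varepsilon/2$.

For (d), changing variables from $z$ to $g$ gives
$$\Phi(Z_0)=C\log(1+2/\varepsilon)+2|Z_0|=O((N+L)/\gamma)=O(\gamma NL).$$
Next, $u_t/W_{t-1}\le\log(W_t/W_{t-1})+(1+\sigma^2)(1/W_{t-1}-1/W_t)$. Summing over rounds with $W_{t-1}<W_*$ gives at most $\log(W_*/W_0)+O(1)\le2N+O(1)$. In these rounds $h_t^2=(1+\gamma)^2L'/(2W_{t-1})$, which proves (d). ∎

**Lemma 2.** In Algorithm 2, let $e_t(x)=\langle\hat\theta-\theta^\star,z_{t,x}\rangle$, where $\hat\theta$ is the estimate used in round $t$. Then
$$\mathbb E\sum_{\text{trials }t\le T}e_t(x_t)^2\le\mathcal E_T:=8A^2D^2+2(1+\sigma^2)d\log(1+T).$$

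*Proof.* We use the classical least squares recursion (see [21]). Let $V$ be the regularized Gram matrix before a trial, let $z=z_{t,x_t}$, and let $w=z^\top V^{-1}z\le1$. The response is $\langle\theta^\star,z\rangle+\zeta$, where $\zeta$ is conditionally centered with variance at most $1+\sigma^2$.

By the Sherman–Morrison formula, the update changes $\|\hat\theta-\theta^\star\|_V^2$ by $\zeta^2-(\zeta-e_t(x_t))^2/(1+w)$. The conditional mean of this change is at most
$$(1+\sigma^2)\log(1+w)-e_t(x_t)^2/2.$$
The squared norm starts at most $4A^2D^2$ and stays nonnegative. Each update multiplies $\det V$ by $1+w$, so $\sum\log(1+w)\le d\log(1+T)$. ∎

**Theorem 1.** Let $K_0=4A^2D^2+2(4+\sigma^2)d$. For small $\alpha$ there are safe learners that satisfy, on every instance and for every $T$,
$$\mathbb E\mathcal R_T\le(1+O(\gamma))(1-\delta)\frac{\rho(r_\ell)NL}{4\varepsilon}$$
when $\theta^\star$ is known, and
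$$\mathbb E\mathcal R_T\le K_0\sqrt T\log(eT)+(1+O(\gamma))(1-\delta)\frac{\sigma^2NL}{4\varepsilon}$$
when it is unknown.

*Proof.* We first prove the bounds without the factor $1-\delta$. Abbreviate $g=g_t$ and $h=h_t$.

*Algorithm 1.* Condition on the past, $\mu_t$, $b_t$ and $r_t$, and put $k=r_t/r_\ell\ge1$. A baseline round has expected regret at most $\Delta_t<kg$, while $\Psi_t\le-(1-\gamma)\varepsilon kg$ by Lemma 1(a).

A trial has nonpositive expected regret. Since $f$ is concave and $hv/r_\ell\le\gamma$,
$$\mathbb E[Z_t-Z_{t-1}]\ge\Delta_t+k\varepsilon-hu_t\ge k\big((1-\gamma)g+\varepsilon-hv\big).$$
Lemma 1(b,c) then gives $\mathbb E\Psi_t\le(kv/u_t)\chi_t\le\chi_t$. Summing over both kinds of round,
$$(1-\gamma)\varepsilon\,\mathbb E\mathcal R_T\le\Phi(Z_0)+\mathbb E\sum_t\chi_t,$$
and Lemma 1(d) applies.

*Algorithm 2.* Condition on the past, $\mu_t$ and $b_t$. Write $\Delta(x)=\langle\theta^\star,z_{t,x}\rangle$ and $\Delta^\star=\Delta(x_t^\star)$. Let $\mathrm{reg}_t$ be the regret of round $t$, and let $\bar e_t$ be the conditional mean of $e_t(x_t)^2\mathbf 1\{\text{trial}\}$. We claim that
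$$\mathbb E\Big[\mathrm{reg}_t+\frac{\Psi_t-\chi_t}{\varepsilon}\Big]\le\frac{3d}{\sqrt t}+\Big(\sqrt t+\frac d{\gamma\varepsilon}\Big)\frac{\bar e_t}2.\tag{3}$$
If $Z_{t-1}\le0$, the left side is at most $1-2(1-\gamma)<0$.

Otherwise, let $\Lambda$ be the mean of $\mathrm{reg}_t+(\Psi_t-\chi_t)/\varepsilon+3\gamma g$ given also the decision. The baseline is followed only if $M=\tau+s$. In that case Lemma 1(a) gives
$$\Lambda\le\Delta^\star-\tau=\Delta^\star+s-M.$$

In a trial of $x$, the mean increment of $Z$ is at least $\Delta(x)+\varepsilon-h\sigma^2$. Lemma 1(b,c) and $\gamma\le1/7$ give $\mathbb E\Psi_t-\chi_t\le g(\tau-\Delta(x))-3\gamma g\varepsilon$. Hence
$$\Lambda\le\Delta^\star-\tau+\kappa(\tau-\Delta(x))\le\Delta^\star+s-M+\kappa\Gamma(x)+\frac{\kappa e_t(x)^2}{4s}.$$
The last step uses $\Delta(x)=M-\Gamma(x)-e_t(x)$, the inequality $e\le s+e^2/(4s)$, and $\kappa(\tau+s-M)\le\tau+s-M$.

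Averaged over the decision, the term $\kappa\Gamma$ contributes $\sum_x\pi(x)\omega(x)\Gamma(x)\le s$. Proposition 2 gives $\omega(x_t^\star)e_t(x_t^\star)^2\le d\kappa\bar e_t$. Therefore
$$|e_t(x_t^\star)|\le s+\Gamma(x_t^\star)+\frac{d\kappa\bar e_t}{4s},\qquad\text{and so}\qquad\Delta^\star\le M+s+\frac{d\kappa\bar e_t}{4s}.$$
It follows that $\mathbb E\Lambda\le3s+(d+1)\kappa\bar e_t/(4s)$. Since $\kappa/s\le\sqrt t/d+1/(\gamma\varepsilon)$, this proves (3).

Put $T_0=(d/(\gamma\varepsilon))^2$. Summing (3) and applying Lemmas 1(d) and 2,
$$\mathbb E\mathcal R_T\le(1+O(\gamma))\frac{\sigma^2NL}{4\varepsilon}+6d\sqrt T+\tfrac12\big(\sqrt T+\sqrt{T_0}\big)\mathcal E_T.$$
Because $\log(1+x)\le\sqrt x$, we have $\sqrt{T_0}\log(1+T)\le\sqrt{T_0}\log(1+T_0)+\sqrt T$. The last two terms are therefore at most $K_0\sqrt T\log(eT)+O(N/(\gamma\varepsilon))$. The remainder is absorbed because $1/\gamma\le\gamma L$.

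*The factor $1-\delta$.* Toss a coin before the first round. With probability $\delta-\delta/L$, ignore the constraint; otherwise run the appropriate algorithm. This learner is safe by Proposition 3.

If $\theta^\star$ is known, ignoring the constraint means playing $x_t^\star$, at zero regret. If it is unknown, it means running steps 1–4 of Algorithm 2 in every round with $g_t=0$. The preceding calculation, without $\Psi_t$ and $\chi_t$ and with $\kappa/s=\sqrt t/d$, bounds that regret by $K_0\sqrt T\log(eT)$. Finally, $1-\delta+\delta/L\le(1-\delta)(1+1/L)$. ∎

### B. Lower bounds

In this subsection $\gamma\in(0,1/2)$ is instead a *fixed* constant, on which implied constants may depend, and $\alpha$ is sufficiently small. Fix a safe learner, and let $\mathcal A$ be the event that $S_t\ge0$ for all $t$.

**Proposition 4** (Kolmogorov; see [22, Theorem 5.2.2]). There is a constant $M_\gamma$ with the following property. If $\xi_1,\dots,\xi_m$ are independent and centered, with $|\xi_j|\le1$ and total variance $s^2>0$, then
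$$\mathbb P\Big(\sum_j\xi_j<-x\Big)\ge\exp\Big(-\frac{(1+\gamma)x^2}{2s^2}\Big)\qquad\text{whenever }M_\gamma s\le x\le s^2/M_\gamma.$$

**Lemma 3.** Let $E_j$ and $F_j\subseteq\mathcal A^c$ be events, and let $H_j=\bigcap_{l<j}F_l^c$. If $\mathbb P(F_j\cap H_j)\ge p\,\mathbb P(E_j\cap H_j)$ for all $j$, then $\sum_j\mathbb P(E_j\cap\mathcal A)\le\delta/p$.

*Proof.* The events $F_j\cap H_j$ are disjoint subsets of $\mathcal A^c$, and $\mathcal A\subseteq H_j$. ∎

**The adversary.** Both examples below use the same schedule. Given a number $v'>0$, specified in each example, define
$$a^2=\frac{2(1-\gamma)^2}{(1+\gamma)^3}\,v'L,\qquad I=\Big\lfloor\frac{\log(1/(\alpha N^2))}{\log(1+\gamma)}\Big\rfloor.$$
For $1\le i\le I$, put
$$q_i=N\sqrt L\,(1+\gamma)^i,\qquad m_i=\lfloor q_i^2\rfloor,\qquad t_i=\Big\lfloor\frac{aq_i}{2\varepsilon}\Big\rfloor,\qquad\Delta_i=\frac a{4q_i}.$$
Set $t_0=0$ and $m_i=0$ for $i\le0$. Note that $I=\Theta(N)$, $\Delta_i=O(1/N)$ and $q_I\le\sqrt L/(N\alpha)$.

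There are two actions: the baseline $b$, whose reward is always $r_\ell$, and an alternative $x$. Stage $i$ consists of the rounds in $(t_{i-1},t_i]$. During it, the alternative is *open* as long as fewer than $m_i$ trials have been made since round 1. Here a trial means playing $x$ while it is open. When $x$ is closed, and after stage $I$, the context is a point mass at which $x$ has the same features as $b$.

If the $m$th trial occurs in stage $j$, write its reward as $r_\ell+\Delta_j+U_m$. Since $m\le q_j^2$, we have $\Delta_j\le a/(4\sqrt m)$. Let $Q_i$ be the event that $m_i$ trials have been made by the end of stage $i$. On $Q_i$, the surplus just after trial $m_i$ is at most
$$\varepsilon t_i+\sum_{m\le m_i}\Big(\frac a{4\sqrt m}+U_m\Big)\le aq_i+\sum_{m\le m_i}U_m.\tag{4}$$

From now on, $\eta_m$ denotes the noise in the $m$th trial. Noise in other rounds carries no information and is treated as part of the learner's random seed.

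**Example 1 (known parameter, hidden contexts).** Take $\theta^\star=1$, $\phi_{b,c}=r_\ell$ and $\phi_{x,c}=c$, padded with zeros to dimension $d$. Choose a random variable $U'\in[0,1]$ with mean $r_\ell$ and $\operatorname{mmse}(U')\ge(1-\gamma)\rho(r_\ell)$. Put $U=(1-\gamma)(U'-r_\ell)$. Adding noise cannot reduce the mmse, so
$$v':=\operatorname{mmse}(U)\ge(1-\gamma)^3\rho(r_\ell).$$
In the open rounds of stage $i$, let $\mu_t$ be the law of $r_\ell+\Delta_i+U$, which is supported in $[0,1]$. The $U_m$ may be drawn in advance as independent copies of $U$.

**Lemma 4.** In Example 1, $\sum_{i\le I}\mathbb P(Q_i\cap\mathcal A)=o(I)$.

*Proof.* Put
$$Y_m=U_m+\eta_m,\qquad \xi_m=U_m-\mathbb E[U_m\mid Y_m],\qquad w_m=\operatorname{Var}(U_m\mid Y_m).$$
Fix an integer $k$ with $(1+\gamma)^{-2k}\le\gamma/2$, and let $J_i=\{m_{i-k}+1,\dots,m_i\}$. Then $|J_i|\ge(1-\gamma/2)q_i^2-1$. Let $G_i$ be the event that
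$$\sum_{m\in J_i}w_m\ge(1-\gamma)v'q_i^2\qquad\text{and}\qquad\sum_{m\le m_i}U_m-\sum_{m\in J_i}\xi_m\le\gamma aq_i.$$
The $w_m$ are independent, lie in $[0,1/4]$ and have mean $v'$. The second expression is a sum of $m_i$ independent centered variables, each confined to an interval of length one. Hoeffding's inequality gives $\mathbb P(G_i^c)\le2e^{-c_0L}$ for a constant $c_0>0$.

Define
$$E_i=Q_i\cap G_i,\qquad F_i=E_i\cap\Big\{\sum_{m\in J_i}\xi_m<-(1+\gamma)aq_i\Big\}.$$
By (4), $F_i\subseteq\mathcal A^c$.

Condition on the seed, on all the $Y_m$, and on $U_m$ for $m\le m_{i-k}$. The actions are functions of the seed and the $Y_m$. This information therefore determines $E_i$ and $F_{i-k},F_{i-2k},\dots$. The variables $\xi_m$ for $m\in J_i$ remain independent and centered, and are bounded by one.

On $E_i$, their total variance $s^2$ lies between $(1-\gamma)v'q_i^2$ and $q_i^2/4$. Hence $aq_i/s\ge2a\to\infty$ and $aq_i/s^2=O(1/N)$. By Proposition 4, the conditional probability of $F_i$ on $E_i$ is at least
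$$p=\exp\Big(-\frac{(1+\gamma)^3a^2}{2(1-\gamma)v'}\Big)=e^{-(1-\gamma)L}.$$
Apply Lemma 3 to each residue class of $i$ modulo $k$. Since $\delta e^L=N$,
$$\sum_i\mathbb P(Q_i\cap\mathcal A)\le kNe^{-\gamma L}+2Ie^{-c_0L}=o(I).\qquad∎$$

**Example 2 (unknown parameter, observed contexts).** Take $v'=\sigma^2$. Let $\beta_1,\dots,\beta_I$ be independent Bernoulli variables with mean $1/L$, and let $\nu_i=(1+\gamma)a/q_i$. For $c\in\mathbb R^2$, set
$$\theta^\star=\Big(1,-\sum_{j\le I}\beta_j\nu_j\Big),\qquad\phi_{b,c}=(r_\ell,0),\qquad\phi_{x,c}=c,$$
again padded with zeros. In the open rounds of stage $i$, the context is the point $\big(r_\ell+\Delta_i+\sum_{j<i}\beta_j\nu_j,\ 1\big)$. The reward of $x$ is then
$$r_\ell+\Delta_i-O_i,\qquad\text{where }O_i=\sum_{j\ge i}\beta_j\nu_j.$$
Since $\sum_j\nu_j=O(1/N)$, every value of $\beta$ gives an instance satisfying Assumption 2. Also, $\mathbb EO_i=O(\Delta_i/L)$.

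**Lemma 5.** In Example 2, with probabilities averaged over $\beta$, $\sum_{i\le I}\mathbb P(Q_i\cap\mathcal A)=o(I)$.

*Proof.* Let $F_i=Q_i\cap\{\beta_i=1\}$. On $F_i$, each of the first $m_i$ trials has $U_m\le-\nu_i$. Since $m_i\nu_i>aq_i$, inequality (4) gives $F_i\subseteq\mathcal A^c$.

Condition on the seed and on all bits except $\beta_i$. The contexts through stage $i$ do not involve $\beta_i$. Thus $Q_i\cap H_i$ is determined, in the same way for both values of $\beta_i$, by the variables $Y_m=\eta_m-\beta_i\nu_i$ for $m\le m_i$. Their likelihood ratio for $\beta_i=1$ against $\beta_i=0$ is
$$\exp\Big(-\frac{\nu_i}{\sigma^2}\sum_{m\le m_i}Y_m-\frac{m_i\nu_i^2}{2\sigma^2}\Big).$$

Let $G_i=\{\beta_i=0,\ \sum_{m\le m_i}Y_m\le\gamma q_i^2\nu_i/2\}$. Chebyshev's inequality gives $\mathbb P(G_i^c)=O(1/L)$. On $G_i$, the likelihood ratio is at least
$$\exp\Big(-\frac{(1+\gamma)^3a^2}{2\sigma^2}\Big)\ge e^{-(1-\gamma)L}.$$
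Lemma 3 therefore applies with $E_i=Q_i\cap G_i$ and $p=L^{-1}e^{-(1-\gamma)L}$. It yields
$$\sum_i\mathbb P(Q_i\cap\mathcal A)\le NLe^{-\gamma L}+O(I/L)=o(I).\qquad∎$$

Let $\bar{\mathcal R}_T=\sum_{t\le T}\mathbb E_{c\sim\mu_t}[r(x_t^\star,c)-r(x_t,c)]$. Its summands are nonnegative. In both examples $\mathbb E\bar{\mathcal R}_T=\mathbb E\mathcal R_T$, because the baseline reward is constant and reveals nothing about $c_t$.

**Theorem 2.** Let $v=\rho(r_\ell)$ if $\theta^\star$ is known, and $v=\sigma^2$ otherwise. For every safe learner there is a two-action instance on which, at a horizon $T=O(L/(N\alpha^2))$,
$$\bar{\mathcal R}_T\ge(1-o(1))\frac{(1-\gamma)^5}{(1+\gamma)^4}\cdot\frac{vNL}{4\varepsilon}$$
with probability at least $1-\delta-o(1)$. For unknown $\theta^\star$, the instance has observed contexts.

*Proof.* Take $T=t_I$, and put $O_i=0$ in Example 1. If $Q_i$ fails, the alternative is open throughout stage $i$. The number of baseline plays in that stage is then at least
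$$t_i-t_{i-1}-m_i\ge(1-O(1/N))\frac{\gamma aq_i}{2(1+\gamma)\varepsilon},$$
where we used $q_i\le\sqrt L/(N\alpha)$. Each of these plays adds $\max\{\Delta_i-O_i,0\}$ to $\bar{\mathcal R}_T$. Hence
$$\bar{\mathcal R}_T\ge(1-o(1))\frac{\gamma a^2}{8(1+\gamma)\varepsilon}\Big(I-\sum_i\mathbf 1_{Q_i}-\sum_i\frac{O_i}{\Delta_i}\Big).$$

By Lemmas 4 and 5, the variable $\mathbf 1_{\mathcal A}\sum_i\mathbf 1_{Q_i}+\sum_iO_i/\Delta_i$ has mean $o(I)$. Markov's inequality shows that the last factor above is $(1-o(1))I$ with probability at least $1-\delta-o(1)$.

Now substitute the value of $a^2$, and use $\gamma I\ge(1-o(1))N$ and $v'\ge(1-\gamma)^3v$. In Example 2, some fixed $\beta$ attains at least the averaged probability. ∎

**Remark.** Suppose $\log N=o(L)$, as holds when $\delta\le\alpha$. Then Example 1 works with a sequence $(\mu_t)$ fixed in advance. Keep the alternative open through stage $I$, and redefine $Q_i$ to mean that $i$ is the first stage by whose end at least $m_i$ trials have been made.

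Inequality (4) still holds. The events $F_i$ of Lemma 4 are now disjoint and satisfy $\mathbb P(F_i)\ge p\,\mathbb P(E_i)$. Hence $\mathbb P(\bigcup_iQ_i)\le Ne^{-\gamma L}+2Ie^{-c_0L}=o(1)$, and outside this event the regret count above applies to every stage.

### C. The exact price

**Theorem 3.** As $\alpha\to0$, uniformly over $\delta\in(0,1/2]$,
$$\mathcal P_K(\alpha,\delta)=(1+o(1))\,(1-\delta)\,\frac{v}{4\alpha r_\ell}\,\log\frac1\alpha\,\log\frac{\log(1/\alpha)}\delta$$
in each of the following cases.

(i) The parameter is known, contexts are hidden, $K\ge0$ is fixed, and $v=\rho(r_\ell)$.

(ii) The parameter is unknown, contexts are either hidden or observed, $K\ge K_0$ is fixed, and $v=\sigma^2$.

*Proof.* Theorem 1 gives the upper bounds. At the horizon of Theorem 2,
$$K\sqrt T\log(eT)=O\big(\alpha^{-1}\sqrt{L/N}\,(N+\log L)\big)=o(NL/\varepsilon).$$
Take expectations in Theorem 2, let $\alpha\to0$, and then let its fixed constant $\gamma$ tend to zero. ∎

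If the parameter is known and contexts are observed, playing $x_t^\star$ is safe and has zero regret. The whole of case (i) is therefore caused by hiding the contexts. By Proposition 1, the limiting ratio of case (i) to case (ii) is at least
$$\big(1+\pi^2\sigma^2/\min\{r_\ell,1-r_\ell\}^2\big)^{-1}.$$
For $r_\ell=1/2$ and the noise level $\sigma=0.1$ used in the experiments of [1], this exceeds $0.71$.

## VI. Conclusion

For expected regret, the horizon-independent term in the model of [1] can be reduced from order $\alpha^{-2}$ to the expression in Theorem 3. No safe learner improves its leading constant. The costs of learning and of hidden contexts do not add: at low noise, either one alone produces nearly the whole price.

These results are first-order asymptotics for Gaussian noise and fixed dimension, and convergence is slow when $\delta$ is constant. The upper bounds control expected regret, whereas [1] states a high-probability bound. We have not determined the constant when $d$ grows with $1/\alpha$, or the known-parameter price against a nonadaptive adversary at constant $\delta$.
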